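\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cTs}{\mathcal T^\dag}
\newcommand{\cS}{\mathcal S}
\newcommand{\bbf}{\mathfrak f}
\newcommand{\bbg}{\mathfrak g}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rh}{\rho_{\rm hyp}}
\newcommand{\re}{\rho_{\rm ent}}

\title[Hypercontractivity of HMC]{Exact short-time HMC under Hessian bounds: hypercontractivity is equivalent to the logarithmic Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
One step of exact Hamiltonian Monte Carlo is a linear operator $\cT$. Assume that the potential of the target has a bounded Hessian, that the Hessian of the kinetic energy lies between two positive constants, and that the integration time $t$ is below an explicit threshold depending only on these bounds. We prove that $\cT$ is hypercontractive if and only if the target satisfies a logarithmic Sobolev inequality. The gain in one step is comparable to $\alpha t^2$, where $\alpha$ is the logarithmic Sobolev constant, uniformly in the dimension. The target need not be log-concave, the momentum need not be symmetric, and no third derivatives are assumed. Relative entropy and R\'enyi divergences then decay at a dimension-free rate. For standard Gaussian momentum the comparison becomes exact as $t\to0$. If in addition the target is strongly log-concave, Nelson's sharp inequality holds up to a quarter of the shortest period.
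\end{abstract}
\maketitle

\section{Introduction}

\subsection*{One step of the algorithm as an operator}
Hamiltonian Monte Carlo (HMC)~\cite{DKPR} samples a target probability $\mu=\bbf\,dq$ on $\Real^d$, $\bbf=e^{-U}$, with the help of an auxiliary probability density $\bbg=e^{-V}$. At the position $q$ it draws a momentum $p$ from $\bbg$ and follows
\[
\dot q=\nabla V(p),\qquad \dot p=-\nabla U(q)
\]
for a time $t$. It arrives at $(Q,P)=H(q,p)$ and keeps $Q$. Ghosh, Lu and Nowicki~\cite{GLN} study the algorithm through the operator which, written for likelihoods (densities divided by $\bbf$), is
\begin{equation}\label{eq:T}
\cT\psi(q)=\int\psi(Q(q,p))\,\bbg(p)\,dp .
\end{equation}
For uniformly strongly log-concave $\bbf$ and $\bbg$, small $t$ and self-adjoint $\cT$, they derive geometric convergence from a Hilbert--Schmidt bound on the kernel. They leave open under what conditions $\cT$ contracts the functions of mean zero uniformly~\cite[Remark 3.3]{GLN}.

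\subsection*{A substitute for compactness}
The Hilbert--Schmidt bound says that one step regularizes. It is a poor measure of regularization in high dimension, since for $d$ independent coordinates the norm is raised to the power $d$. The classical dimension-free substitute is \emph{hypercontractivity}: the operator maps $L^b$ into $L^c$, $c>b$, with norm one. Nelson~\cite{Nelson} found the exact exponents for the Mehler operator, which is~\eqref{eq:T} for standard Gaussian $\bbf$ and $\bbg$. Gross~\cite{Gross} proved that a symmetric diffusion semigroup is hypercontractive exactly when a logarithmic Sobolev inequality holds.

We prove the counterparts of both theorems for a single short step of HMC, under Hessian bounds. Gross's argument differentiates along the semigroup. It does not apply here, because the operators~\eqref{eq:T} do not form a semigroup in $t$ and all the noise enters at one instant.

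\subsection*{Earlier work}
For Gaussian momentum and strongly log-concave targets, Chen and Vempala~\cite{CV} found the order of the contraction rate in Wasserstein distance and of the spectral gap. The closest result to ours is due to Monmarch\'e~\cite{Mon}. For Gaussian momentum, under a Hessian bound and a logarithmic Sobolev inequality, he proves dimension-free contraction of a \emph{modified} entropy, which contains a Fisher information term. This does not give contraction of the entropy itself, nor a gain of integrability.

R\'enyi bounds for variants of HMC have been obtained from one-shot couplings~\cite{BMW} and from Harnack inequalities~\cite{ZAC}. A coupling which joins two trajectories in one step must control a Jacobian determinant, and this brings in higher derivatives of $U$ and the dimension. Li and Lu~\cite{LL} study hypercontractivity of the underdamped Langevin diffusion, where noise enters continuously. Asymmetric auxiliary distributions are studied in~\cite{GLN2}. To our knowledge, neither dimension-free hypercontractivity nor dimension-free one-step entropy contraction of~\eqref{eq:T} was known under a logarithmic Sobolev inequality and a Hessian bound alone, even for Gaussian momentum.

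Several ingredients of the proof come from elsewhere. The shift of the momentum in Section~\ref{sec:kernel} is the infinitesimal form of the coupling of Bou-Rabee, Eberle and Zimmer~\cite{BEZ}, and the resulting estimate is of the asymptotic strong Feller type~\cite{HM}. The use of extremal functions for logarithmic Sobolev inequalities goes back to Rothaus~\cite{Rothaus}. That the equation for an extremal function supplies regularity which general functions lack is exploited, with Lipschitz norms on finite spaces, in~\cite{CMS,SY}. The passage between hypercontractivity and entropies is classical~\cite{AG,CC}; see also~\cite{Salez}.

\section{Results}

\subsection*{Assumptions and constants}
Throughout, $U,V\in C^2(\Real^d)$, the densities $\bbf,\bbg$ are normalized, $t>0$, and
\begin{equation}\label{eq:hess}
-L\,I\le U''\le L\,I,\qquad \lambda I\le V''\le\Lambda I,\qquad L,\lambda>0 .
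\end{equation}
We write $\|\cdot\|_b$ for the norm of $L^b(\mu)$, and $\Ent h=\int h\log\big(h/\int h\,d\mu\big)\,d\mu$. Let $C^1_b$ be the bounded $C^1$ functions with bounded gradient. The logarithmic Sobolev constant $\alpha\ge0$ and the Poincar\'e constant $\gamma\ge0$ are the largest numbers such that
\[
2\alpha\Ent h\le\int\frac{|\nabla h|^2}{h}\,d\mu,\qquad \gamma\|\psi\|_2^2\le\|\nabla\psi\|_2^2
\]
for all $h,\psi\in C^1_b$ with $\inf h>0$ and $\int\psi\,d\mu=0$. We attach three numbers in $[0,1]$ to $\cT$.
\begin{itemize}
\item $\rh$ is the infimum of those $\rho\in(0,1]$ for which
\begin{equation}\label{eq:hyp}
\|\cT\psi\|_c\le\|\psi\|_b\quad\text{whenever}\quad 1<b\le c<\infty,\quad b-1\ge\rho^2(c-1).
\end{equation}
\item $\re$ is the least number with $\Ent(\cT h)\le\re^2\Ent h$ for all $h\ge0$ of finite entropy.
\item $\rho_2$ is the norm of $\cT$ on $L^2_0=\{\psi\in L^2(\mu):\int\psi\,d\mu=0\}$.
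\end{itemize}

\subsection*{Hypercontractivity under a logarithmic Sobolev inequality}

\begin{thm}\label{thm:main}
Assume~\eqref{eq:hess} and $L\Lambda t^2\le\lambda/(2\Lambda)$. Then, in every dimension,
\begin{equation}\label{eq:main}
\frac{\lambda^2}{4\Lambda}\,\alpha t^2\ \le\ 1-\rh^2\ \le\ 1-\re^2\ \le\ \frac{2\Lambda^2}{\lambda}\,\alpha t^2 .
\end{equation}
The following are equivalent: \textup{(i)} $\alpha>0$; \textup{(ii)} $\rh<1$; \textup{(iii)} $\cT:L^b\to L^c$ has norm one for some $1<b<c<\infty$; \textup{(iv)} $\re<1$.
\end{thm}

\begin{thm}\label{thm:gauss}
Let $\bbg$ be the standard Gaussian density, assume~\eqref{eq:hess}, and put $\tau=t\sqrt L$.
\begin{enumerate}
\item[(a)] If $\tau\le3/2$, then \textup{(i)--(iv)} are equivalent, and
\begin{equation}\label{eq:gauss}
\Big(\frac{1-3\tau^2/7}{1+\tau^2}\Big)^2\alpha t^2\ \le\ 1-\rh^2\ \le\ 1-\re^2\ \le\ \Big(\frac{\sinh\tau}{\tau}\Big)^2\alpha t^2 .
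\end{equation}
\item[(b)] If $U''\ge mI$ with $m>0$, and $\tau\le\pi/2$, then $\rh\le\cos(t\sqrt m)$.
\end{enumerate}
\end{thm}

\begin{rem}\
\begin{enumerate}
\item By~\eqref{eq:gauss}, $1-\rh^2=\alpha t^2(1+O(Lt^2))$ with a universal constant in the error term.
\item For a Gaussian target of covariance $I/m$, part (b) is Nelson's theorem. Its constant therefore cannot be improved.
\item Some restriction on $t$ is needed. For standard Gaussian $\bbf,\bbg$ and $t=\pi$ we have $\cT\psi(q)=\psi(-q)$. We do not claim that our thresholds are optimal.
\item As in~\cite{GLN}, the motion is the exact flow. Numerical integrators are not treated.
\end{enumerate}
\end{rem}

\subsection*{Uniform contraction under a Poincar\'e inequality}
The linear version of the argument answers the question from~\cite{GLN} in the same range of parameters.

\begin{thm}\label{thm:gap}
Under the assumptions of Theorem~\ref{thm:main}, respectively Theorem~\ref{thm:gauss}\textup{(a)}, the number $1-\rho_2^2$ lies between the outer terms of~\eqref{eq:main}, respectively~\eqref{eq:gauss}, with $\gamma$ in place of $\alpha$. Thus $\cT$ contracts $L^2_0$ uniformly if and only if $\gamma>0$. If $\gamma=0$, then $1$ belongs to the spectrum of $\cT$ on $L^2_0$.
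\end{thm}

\subsection*{Consequences for the algorithm}
Let $q_0,q_1,\dots$ be the HMC chain. If $q_n$ has law $h\,d\mu$, its R\'enyi divergence of order $c>1$ is $D_c(q_n)=\frac{c}{c-1}\log\|h\|_c$.

\begin{cor}\label{cor}
In the setting of Theorem~\ref{thm:main} or~\ref{thm:gauss}, let $\alpha>0$ and take $\rho\in(0,1)$ with $\rho\ge\rh$.
\begin{enumerate}
\item If $q_0$ has a density, then $D_c(q_n)\le c\rho^{2n}D_b(q_0)$, where $b=1+\rho^{2n}(c-1)$.
\item In the setting of Theorem~\ref{thm:gauss}, for every deterministic starting point $q_0$,
\[
D_c(q_{n+1})\le c\,\rho^{2n}\log\frac1{t^d\,\bbf(q_0)} .
\]
\item If $q_0$ has law $\mu$, then for every measurable $G:\Real^d\to\Real$ and every real $x$,
\[
\mathbb P\Big(\frac1n\sum_{i=1}^nG(q_i)\ge x\Big)\le
\exp\Big(-n\,\frac{1-\rho}{1+\rho}\,\sup_{\xi\ge0}\Big[\xi x-\log\int e^{\xi G}d\mu\Big]\Big).
\]
\end{enumerate}
\end{cor}

For standard Gaussian momentum and $t=1/\sqrt L$ one may take $\rho^2=1-\alpha/(13L)$. The dimension then enters the number of steps in (2) only through $\log\log(L^{d/2}/\bbf(q_0))$. Part (3) is the Chernoff bound for $n(1-\rho)/(1+\rho)$ \emph{independent} samples, and it holds for unbounded and nonsmooth $G$.

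\subsection*{How the proofs go}
An integration by parts in $p$ bounds the gradient of $\log\cT\psi$ by a fraction $\theta<1$ of the gradient of $\log\psi$, plus a term controlled by the entropy lost in the step. For a general $\psi$ the first term may be arbitrarily large. For a pair of functions which is extremal in the hypercontractive inequality, each is a power of the image of the other, and the two gradient terms absorb each other. One unwanted term remains, and it has the right sign if we also optimize over the exponents. Compactness of a kernel operator is used only to produce the extremal functions, so its dimension-dependent constants do not reach the result.

\section{The operator $\cT$ and its adjoint}

\subsection*{Standard facts}
We write $\KL$ for relative entropy. We use its chain rule and the entropy inequality
\begin{equation}\label{eq:DV}
\int G\,d\pi\le\KL(\pi|\pi_0)+\log\int e^G\,d\pi_0 .
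\end{equation}
The following facts can be found in~\cite[Chapter 5]{BGL}.
\begin{itemize}
\item $\alpha\le\gamma$. The logarithmic Sobolev inequality extends to all $h$ with $\sqrt h\in H^1(\mu)$.
\item (Bakry--\'Emery) If the Hessian of a potential is at least $\lambda I$, both constants of the corresponding measure are at least $\lambda$.
\item (Holley--Stroock) Adding to $U$ a function of oscillation $\varepsilon$ changes $\alpha$ by a factor between $e^{-\varepsilon}$ and $e^\varepsilon$.
\item (Herbst) If $\alpha>0$, then $\int e^{\eta|q|^2}d\mu<\infty$ for some $\eta>0$.
\end{itemize}

\subsection*{The adjoint operator $\cTs$}
By~\eqref{eq:hess}, $H$ is a $C^1$ diffeomorphism of $\Real^{2d}$ with bounded derivative. It preserves the Lebesgue measure and $\bbf(q)\bbg(p)$. Let $\E$ be the expectation for this product density. Then
\[
\E[\varphi(q)\psi(Q)]=\int\varphi\,\cT\psi\,d\mu=\int\psi\,\cTs\varphi\,d\mu,
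\]
where $\cTs$ is given by~\eqref{eq:T} with $H^{-1}$ in place of $H$. If $(q_s,p_s)$ is a trajectory for $V$, then $(q_{-s},-p_{-s})$ is a trajectory for $V(-\,\cdot)$. Hence $\cTs$ is the HMC operator with auxiliary density $\bbg(-p)$. Our assumptions are invariant under this reflection, so \emph{each estimate for $\cT$ below also holds for $\cTs$}.

Let $a=c'$ be the conjugate exponent. By duality,~\eqref{eq:hyp} says that
\begin{equation}\label{eq:bil}
\E[\varphi(q)\psi(Q)]\le\|\varphi\|_a\|\psi\|_b\qquad\text{for all }\varphi,\psi\ge0
\end{equation}
whenever $a,b>1$ and $(a-1)(b-1)\ge\rho^2$. For $(a-1)(b-1)\ge1$ this follows from H\"older's inequality.

\begin{lem}\label{lem:ent}
If~\eqref{eq:bil} holds for a pair $a,b>1$, then $\re^2\le a(1-1/b)$. In particular $\re\le\rh$.
\end{lem}
\begin{proof}
Let $h\ge0$ have finite entropy and $\int h\,d\mu=1$. The probability with density $h(Q)\bbf(q)\bbg(p)$ has relative entropy $\Ent h$ with respect to $\bbf\bbg$, and its $q$-marginal is $\cT h\,d\mu$. Apply~\eqref{eq:DV} with $G=\frac1a\log\cT h(q)+\frac1b\log h(Q)$. Since $\E e^G\le1$ by~\eqref{eq:bil}, we get $\frac1a\Ent(\cT h)+\frac1b\Ent h\le\Ent h$. For the last claim take $b=1+s$ and $a=1+\rho^2/s$, and let $s\to0$.
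\end{proof}

\subsection*{The velocity}
\begin{lem}\label{lem:vel}
We have $\int\nabla V\,\bbg=0$ and $\int(\xi\cdot\nabla V)^2\bbg\le\Lambda|\xi|^2$ for $\xi\in\Real^d$. For every probability $\pi$ with $\KL(\pi|\bbg)<\infty$,
\[
\Big|\int\nabla V\,d\pi\Big|^2\le2\Lambda\KL(\pi|\bbg).
\]
Moreover $\alpha\le\gamma\le L$.
\end{lem}
\begin{proof}
From $V(p-\xi)\le V(p)-\xi\cdot\nabla V(p)+\Lambda|\xi|^2/2$ we get $\int e^{\xi\cdot\nabla V}\bbg\le e^{\Lambda|\xi|^2/2}$. Expansion at $\xi=0$ gives the first two claims. The third follows from~\eqref{eq:DV} by optimizing over $\xi$.

In the same way $\int(\partial_1U)^2d\mu\le L$. If $\gamma>0$, the first coordinate has variance at most $1/\gamma$. Its covariance with $\partial_1U$ equals $1$, by integration by parts. Hence $1\le L/\gamma$.
\end{proof}

\section{The Hamiltonian motion and the kernel of $\cT$}\label{sec:kernel}

\subsection*{Dependence on the initial configuration}
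Put $A=\partial Q/\partial q$ and $B=\partial Q/\partial p$. Hessians at different times need not commute, so we estimate the variational equation directly and do not use the closed formula of~\cite[Proposition 6.7]{GLN}.

\begin{lem}\label{lem:flow}
For all $(q,p)$ and $\xi\in\Real^d$,
\begin{equation}\label{eq:shift}
\|A-\kappa B\|\le\theta<1,\qquad \xi\cdot B\xi\ge\beta_-|\xi|^2,\qquad\|B\|\le\beta_+,
\end{equation}
with the following constants:
\[
\begin{array}{l|cccc}
\text{assumptions of}&\kappa&\theta&\beta_-&\beta_+\\ \hline
\text{Theorem~\ref{thm:main}}&1/(\Lambda t)&1-2\lambda/(3\Lambda)&2\lambda t/3&4\Lambda t/3\\
\text{Theorem~\ref{thm:gauss}(a)}&1/t&3\tau^2/7&t/2&t\sinh\tau/\tau\\
\text{Theorem~\ref{thm:gauss}(b)}&0&\cos(t\sqrt m)&t/2&t\sinh\tau/\tau
\end{array}
\]
\end{lem}
\begin{proof}
Along a trajectory consider the matrix system $\dot J=V''\tilde J$, $\dot{\tilde J}=-U''J$. The initial value $(I,-\kappa I)$ gives $J(t)=A-\kappa B$, and $(0,I)$ gives $J(t)=B$. We have
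\begin{equation}\label{eq:volt}
J(s)=J_0(s)-\int_0^sV''(p_u)\int_0^uU''(q_w)J(w)\,dw\,du,
\end{equation}
where $J_0(s)=J(0)+\big(\int_0^sV''(p_u)\,du\big)\tilde J(0)$.

\emph{First row.} Put $\varepsilon=L\Lambda t^2/2\le\lambda/(4\Lambda)$. With suprema over $[0,t]$,~\eqref{eq:volt} gives
\[
\sup\|J-J_0\|\le\frac{\varepsilon}{1-\varepsilon}\sup\|J_0\|\le\frac{\lambda}{3\Lambda}\sup\|J_0\| .
\]
For the first initial value, $0\le J_0(s)\le I$ and $J_0(t)\le(1-\lambda/\Lambda)I$. For the second, $\lambda sI\le J_0(s)\le\Lambda sI$. The three bounds follow.

\emph{Second row.} Now $V''=I$, and $J_0(s)=j_0(s)I$ with $j_0=1-s/t$ or $j_0=s$. Iterating~\eqref{eq:volt} gives $\|J\|\le j$ and $\|J-J_0\|\le j-j_0$, where $j(s)=j_0(s)+L\int_0^s(s-u)j(u)\,du$. Thus
\[
\|A-B/t\|\le\cosh\tau-\frac{\sinh\tau}\tau,\qquad \|B-tI\|\le t\Big(\frac{\sinh\tau}{\tau}-1\Big).
\]
The first bound divided by $\tau^2$ is a power series with positive coefficients, and its value at $\tau=3/2$ is below $0.415<3/7$. The second bound is below $t/2$ for $\tau\le\pi/2$.

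\emph{Third row.} The bounds on $B$ have just been proved. Let $\ddot J=-U''J$, $J(0)=I$, $\dot J(0)=0$, and $y=J\xi$. Suppose that $y(s)=0$ for some $s<\pi/(2\sqrt L)$. Then Wirtinger's inequality gives
\[
\int_0^s|\dot y|^2=\int_0^sy\cdot U''y\le L(2s/\pi)^2\int_0^s|\dot y|^2,
\]
so $\xi=0$. Hence $J$ is invertible before the time $\pi/(2\sqrt L)$.

The matrix $S=\dot JJ^{-1}$ solves $\dot S=-S^2-U''$, $S(0)=0$, and is therefore symmetric. Put $\zeta(s)=-\sqrt m\tan(s\sqrt m)$, $D=\zeta I-S$ and $M=(S+\zeta I)/2$. Then
\[
\dot D=(U''-mI)-MD-DM,\qquad D(0)=0,
\]
and variation of constants gives $D\ge0$. So $\frac{d}{ds}|y|^2=2y\cdot Sy\le2\zeta|y|^2$, that is $|y(s)|\le\cos(s\sqrt m)|\xi|$. (This is Rauch's comparison argument.) The case $\tau=\pi/2$ follows by continuity.
\end{proof}

From now on we are in one of the three cases of Lemma~\ref{lem:flow}, with $\lambda=\Lambda=1$ in the last two. For $\omega>0$ let $\rho(\omega)\in[\theta,1)$ be the solution of
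\begin{equation}\label{eq:rho}
\rho-\kappa\sqrt{\Lambda(1-\rho^2)/\omega}=\theta .
\end{equation}
The left side is strictly increasing in $\rho\in[0,1]$. So the solution is unique, and it is continuous in $\omega$.

\subsection*{The kernel}
\begin{lem}\label{lem:kernel}
For each $q$ the map $p\mapsto Q(q,p)$ is a diffeomorphism of $\Real^d$. With its inverse $p=p(q,Q)$,
\[
\cT\psi(q)=\int k(q,Q)\psi(Q)\,dQ,\qquad k(q,Q)=\frac{\bbg(p)}{\det B}.
\]
Here $\det B\ge\beta_-^d$, and $k$ is positive, continuous and bounded. If $U$ and $V$ are smooth with bounded third derivatives, then $|\nabla_qk|\le C(1+|p|)\,k$ for some finite $C$.
\end{lem}
\begin{proof}
By~\eqref{eq:shift} the map is strongly monotone, hence a diffeomorphism, and all singular values of $B$ are at least $\beta_-$. The formula is a change of variables. Under the additional assumption $H$ has bounded second derivatives. Then $\partial p/\partial q=-B^{-1}A$ and the gradient of $\log\det B$ are bounded, while $|\nabla V(p)|\le C(1+|p|)$.
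\end{proof}

\subsection*{The gradient of $\cT\psi$}
\begin{lem}\label{lem:grad}
Let $\psi\in W^{1,1}_{\rm loc}$ satisfy, for every ball $\mathcal O$,
\begin{equation}\label{eq:int}
\int_{\mathcal O}\int\big((1+|p|)|\psi(Q)|+|\nabla\psi(Q)|\big)\,\bbg(p)\,dp\,dq<\infty .
\end{equation}
Then for almost every $q$,
\begin{equation}\label{eq:grad}
\nabla\cT\psi(q)=\int(A-\kappa B)^{\top}\nabla\psi(Q)\,\bbg\,dp+\kappa\int\psi(Q)\,\nabla V\,\bbg\,dp .
\end{equation}
If $\psi>0$ and $\pi_q(dp)=\psi(Q)\bbg(p)\,dp/\cT\psi(q)$, then
\begin{equation}\label{eq:loggrad}
|\nabla\log\cT\psi(q)|\le\theta\int|\nabla\log\psi|(Q)\,d\pi_q+\kappa\sqrt{2\Lambda\KL(\pi_q|\bbg)} .
\end{equation}
\end{lem}
\begin{proof}
The function $G(q,p)=\psi(Q(q,p))\bbg(p)$ belongs to $W^{1,1}(\mathcal O\times\Real^d)$. Therefore $\nabla\cT\psi=\int\nabla_qG\,dp$ and $\int\nabla_pG\,dp=0$. Formula~\eqref{eq:grad} is the identity $\nabla\cT\psi=\int(\nabla_q-\kappa\nabla_p)G\,dp$. To get~\eqref{eq:loggrad}, divide by $\cT\psi$ and use~\eqref{eq:shift} and Lemma~\ref{lem:vel}.
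\end{proof}

\section{Alternating iterates in $L^2$}

The linear case shows how the term with $\theta$ is absorbed.

\begin{prop}\label{prop:lin}
If $\gamma>0$, then $\rho_2\le\rho(\gamma)$.
\end{prop}
\begin{proof}
The operators $\cT$ and $\cTs$ preserve $C^1_b$. In the last integral of~\eqref{eq:grad} we may replace $\psi(Q)$ by $\psi(Q)-\cT\psi(q)$. Lemma~\ref{lem:vel} and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:lin}
\|\nabla\cT\psi\|_2\le\theta\|\nabla\psi\|_2+\kappa\sqrt{\Lambda\big(\|\psi\|_2^2-\|\cT\psi\|_2^2\big)},\qquad\psi\in C^1_b .
\end{equation}

Let $\psi_0\in C^1_b\cap L^2_0$ be nonzero, with $\sigma=\|\cT\psi_0\|_2/\|\psi_0\|_2>\theta$. Define $\psi_1=\cT\psi_0$, $\psi_2=\cTs\psi_1$, and so on alternately. We have
\[
\|\psi_n\|_2^2=\int\psi_{n-1}\psi_{n+1}\,d\mu\le\|\psi_{n-1}\|_2\|\psi_{n+1}\|_2,
\]
so $\|\psi_{n+1}\|_2\ge\sigma\|\psi_n\|_2$ for all $n$. By~\eqref{eq:lin}, the ratios $x_n=\|\nabla\psi_n\|_2/\|\psi_n\|_2$ satisfy $\sigma x_{n+1}\le\theta x_n+\kappa\sqrt{\Lambda(1-\sigma^2)}$. Consequently
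\[
\sqrt\gamma\le\limsup x_n\le\frac{\kappa\sqrt{\Lambda(1-\sigma^2)}}{\sigma-\theta},
\]
which means $\sigma\le\rho(\gamma)$. Since $\theta\le\rho(\gamma)$ and $C^1_b\cap L^2_0$ is dense in $L^2_0$, the claim follows.
\end{proof}

\section{Extremal functions of $\cT$}

This section proves the main estimate.

\begin{prop}\label{prop:main}
If $\alpha>0$, then $\rh\le\rho(\alpha)$.
\end{prop}

\subsection*{Reduction to smooth energies}
Convolve $U$ and $V$ with an even smooth probability density supported in the ball of radius $\varepsilon$, and normalize again. All Hessian bounds are preserved, and so are the constants of Lemma~\ref{lem:flow}. The third derivatives become bounded. The functions $U,V$ change uniformly by $O(\varepsilon^2)$, and their gradients by $O(\varepsilon)$.

As $\varepsilon\to0$, the logarithmic Sobolev constants converge to $\alpha$ by the Holley--Stroock bound, and the flows converge pointwise. For fixed $a,b$ with $(a-1)(b-1)>\rho(\alpha)^2$, inequality~\eqref{eq:bil} passes to the limit for bounded continuous $\varphi,\psi$. It extends to all $\varphi,\psi\ge0$ by approximation. So we may assume that $U$ and $V$ are smooth with bounded third derivatives.

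\subsection*{The critical exponents}
Fix $\ell_0>0$. For $0<\sigma\le1$ and $|\ell|\le\ell_0$ put
\[
r=\sigma e^{\ell},\qquad s=\sigma e^{-\ell},\qquad a=1+r,\qquad b=1+s .
\]
Let $\sigma_*$ be the infimum of those $\sigma$ for which~\eqref{eq:bil} holds for all $|\ell|\le\ell_0$. This property holds for $\sigma=1$, and it is preserved when $\sigma$ increases. Since $\ell_0$ is arbitrary, it suffices to prove that $\sigma_*\le\rho(\alpha)$.

We may assume $\sigma_*>0$. Write $a_*,b_*$ for the exponents at $\sigma_*$. Inequality~\eqref{eq:bil} holds for them, because the norms of a bounded function are continuous in the exponent.

Fix $\delta\in(0,1)$ and define $a_\delta,b_\delta$, which depend on $\ell$, by
\[
\frac1{a_\delta}=\frac{1-\delta}{a_*}+\delta,\qquad\frac1{b_\delta}=\frac{1-\delta}{b_*}+\delta .
\]
Then $1<a_\delta<a_*$ and $1<b_\delta<b_*$. Choose $\sigma$ with $\max(\sigma_*/2,\sigma_*-\delta)<\sigma<\sigma_*$, so close to $\sigma_*$ that
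\[
a>a_\delta\quad\text{and}\quad b>b_\delta\qquad\text{for all }|\ell|\le\ell_0 .
\]

As $\sigma<\sigma_*$, there are an $\ell$ and bounded, compactly supported $\varphi_0,\psi_0\ge0$ with
\[
N_0:=\frac{\E[\varphi_0(q)\psi_0(Q)]}{\|\varphi_0\|_a\|\psi_0\|_b}>1 .
\]
Let $w(Q)=(|Q|-R)_+^2$, and let $\eta$ be as in Herbst's bound. Take $R>0$ so large that
\begin{equation}\label{eq:R}
w=0\text{ on the support of }\psi_0,\qquad\int e^{\eta w}\,d\mu\le N_0 .
\end{equation}
We introduce the weight and the weighted operator
\[
W=\delta L\,w,\qquad\cS\psi=\cT(e^{-W}\psi).
\]

\subsection*{Existence}
\begin{lem}\label{lem:exist}
The ratio
\[
\frac{\E\big[\varphi(q)\psi(Q)e^{-W(Q)}\big]}{\|\varphi\|_a\|\psi\|_b}
\]
attains its maximum $N\in[N_0,\infty)$ over $|\ell|\le\ell_0$ and $\varphi,\psi\ge0$. A maximizer with $\|\varphi\|_a=\|\psi\|_b=1$ satisfies
\begin{equation}\label{eq:EL}
N\varphi^{r}=\cT(e^{-W}\psi),\qquad N\psi^{s}=e^{-W}\,\cTs\varphi .
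\end{equation}
Moreover $\varphi\in L^{a+\varepsilon}$ and $\psi\in L^{b+\varepsilon}$ for some $\varepsilon>0$, and both functions are bounded away from zero on compact sets.
\end{lem}
\begin{proof}
Under $\E$ the pair $(q,Q)$ has density $k(q,Q)/\bbf(Q)$ with respect to $\mu\otimes\mu$. The kernel $k$ is bounded, and $U(Q)\le C(1+|Q|)+L|Q|^2/2$. So $ke^{-Lw}/\bbf$ is bounded by some $C_R<\infty$. Let $\varphi,\psi\ge0$ and $\|\varphi\|_{a_\delta}=\|\psi\|_{b_\delta}=1$. H\"older's inequality and~\eqref{eq:bil} at $(a_*,b_*)$ give
\[
\E[\varphi\psi e^{-W}]\le\E\big[\varphi^{a_\delta/a_*}\psi^{b_\delta/b_*}\big]^{1-\delta}\;
\E\big[\varphi^{a_\delta}\psi^{b_\delta}e^{-Lw}\big]^{\delta}\le C_R^\delta .
\]
Thus
\begin{equation}\label{eq:room}
\cS:L^{b_\delta}\to L^{a_\delta'}\quad\text{is bounded.}
\end{equation}

We claim that $\cS:L^b\to L^{a'}$ is compact. We have
\[
\|\psi1_{|Q|>n}\|_{b_\delta}\le\|\psi\|_b\,\mu(|Q|>n)^{1/b_\delta-1/b},
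\]
so $\cS$ is the norm limit of the operators $\psi\mapsto\cS(\psi1_{|Q|\le n})$. These have bounded kernels with respect to $\mu$. They send weakly convergent sequences to uniformly bounded, pointwise convergent ones, and so they are compact. This proves the claim. Hence for each $\ell$ the norm is attained, and by positivity it is attained at nonnegative functions.

By H\"older's inequality, the logarithm of the norm is a convex function of $(1/a,1/b)$. By~\eqref{eq:room} it is finite near each of our pairs. It is therefore continuous in $\ell$, and the maximum over $\ell$ is attained. By~\eqref{eq:R} it is at least $N_0$.

Equations~\eqref{eq:EL} are the equality cases of H\"older's inequality. Together with~\eqref{eq:room} and its dual they give $\varphi^r\in L^{a_\delta'}$ and $\psi^s\in L^{b_\delta'}$, where $ra_\delta'>ra'=a$ and $sb_\delta'>sb'=b$. The lower bounds follow from~\eqref{eq:EL}, because the kernels are positive and continuous.
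\end{proof}

\subsection*{Entropies}
Fix such a maximizer $(\ell,\varphi,\psi)$ and put $\tilde\psi=e^{-W}\psi$. Consider the probability
\[
d\nu=N^{-1}\varphi(q)\,\tilde\psi(Q)\,\bbf(q)\bbg(p)\,dq\,dp .
\]
By~\eqref{eq:EL}, under $\nu$ the law of $q$ is $\varphi^a\,d\mu$ and the law of $Q$ is $\psi^b\,d\mu$. Put
\[
F_0=\Ent(\varphi^a),\quad F_1=\Ent(\psi^b),\quad F=\KL(\nu\,|\,\bbf\bbg),\qquad
u=\frac{rF_0}{a^2},\quad v=\frac{sF_1}{b^2}.
\]
The numbers $F_0,F_1$ are finite by Lemma~\ref{lem:exist}. By~\eqref{eq:DV} and~\eqref{eq:R}, $\eta\,\E_\nu w(Q)\le F_1+\log N_0$. Integrating the logarithm of the density of $\nu$ we find
\begin{equation}\label{eq:F}
0\le F=\frac{F_0}a+\frac{F_1}b-\E_\nu W-\log N\le\frac{F_0}a+\frac{F_1}b-\log N_0 .
\end{equation}
In particular $F$ is finite, and
\begin{equation}\label{eq:small}
F_0+F_1\ge\log N_0>0,\qquad
\E_\nu|\nabla W(Q)|^2=4\delta^2L^2\,\E_\nu w\le\frac{8\delta^2L^2}{\eta}(F_0+F_1).
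\end{equation}

The next lemma is the reason for maximizing over $\ell$.

\begin{lem}\label{lem:sign}
$s(F-F_0)+r(F-F_1)\le(1-\sigma^2)(u+v)$.
\end{lem}
\begin{proof}
By~\eqref{eq:F} and $rs=\sigma^2$, the left side is at most
\[
\frac{r(1-s)}{a}F_0+\frac{s(1-r)}{b}F_1=(1-\sigma^2)(u+v)+(r-s)(u-v).
\]
Keep $\varphi,\psi$ fixed and vary $\ell$. The function $\log\|\varphi\|_a+\log\|\psi\|_b$ has its minimum over $[-\ell_0,\ell_0]$ at our $\ell$. It is differentiable there, by the additional integrability in Lemma~\ref{lem:exist}. We have
\[
\frac{d}{da}\log\|\varphi\|_a=\frac{F_0}{a^2},\qquad\frac{d}{db}\log\|\psi\|_b=\frac{F_1}{b^2},\qquad\frac{da}{d\ell}=r,\qquad\frac{db}{d\ell}=-s,
\]
so the derivative is $u-v$. If $r>s$, then $\ell>0$ can be decreased, and hence $u-v\le0$. If $r<s$, then $\ell<0$ can be increased, and hence $u-v\ge0$. In all cases $(r-s)(u-v)\le0$.
\end{proof}

\subsection*{Regularity}
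\begin{lem}\label{lem:reg}
The functions $\log\varphi$ and $\log\psi$ belong to $W^{1,1}_{\rm loc}$, and
\[
X=(\nabla\log\varphi)(q),\qquad Y=(\nabla\log\psi)(Q)
\]
belong to $L^2(\nu)$. Lemma~\ref{lem:grad} applies to $\cT\tilde\psi$ and to $\cTs\varphi$.
\end{lem}
\begin{proof}
Since $F<\infty$ and $\bbg$ has Gaussian tails,~\eqref{eq:DV} gives $\E_\nu(|p|^2+|P|^2)<\infty$. On a ball $\mathcal O$ the function $\varphi\bbf$ is bounded away from zero. So for every $G(q,p)\ge0$,
\begin{equation}\label{eq:loc}
\int_{\mathcal O}\int G\,\tilde\psi(Q)\,\bbg(p)\,dp\,dq\le C_{\mathcal O}\,\E_\nu G .
\end{equation}

Take $G=1+|p|$. By Lemma~\ref{lem:kernel} and Fubini's theorem, $\cT\tilde\psi\in W^{1,1}_{\rm loc}$, with gradient $\int\nabla_qk\,\tilde\psi\,dQ$. This function is locally bounded away from zero. So~\eqref{eq:EL} gives $\log\varphi\in W^{1,1}_{\rm loc}$ and
\[
r|X|\le C\,\E_\nu\big[1+|p|\ \big|\ q\big].
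\]
Thus $X\in L^2(\nu)$. The same argument for $\cTs\varphi$ gives $\log\psi\in W^{1,1}_{\rm loc}$ and $sY+\nabla W\in L^2(\nu)$. By~\eqref{eq:small}, $Y\in L^2(\nu)$.

Locally $\tilde\psi\le C\psi^b$, so $\tilde\psi\,|\nabla\log\tilde\psi|$ is locally integrable, and $\tilde\psi\in W^{1,1}_{\rm loc}$. Condition~\eqref{eq:int} is~\eqref{eq:loc} with $G=1+|p|+|Y-\nabla W|$. The argument for $\varphi$ is the same.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:main}}
Here $\|\cdot\|$ is the norm of $L^2(\nu)$. By~\eqref{eq:EL},
\[
rX=(\nabla\log\cT\tilde\psi)(q),\qquad sY+\nabla W(Q)=(\nabla\log\cTs\varphi)(Q).
\]
The measure $\pi_q$ which Lemma~\ref{lem:grad} associates with $\tilde\psi$ is the conditional law of $p$ given $q$ under $\nu$. By the chain rule, $\E_\nu\KL(\pi_q|\bbg)=F-F_0$. Since $H$ preserves the measure $\bbf\bbg$, the corresponding quantity for $P$ given $Q$ is $F-F_1$. We take norms in~\eqref{eq:loggrad}, for $\cT$ and for $\cTs$, and use Jensen's inequality:
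\begin{align*}
r\|X\|&\le\theta\|Y\|+\kappa\sqrt{2\Lambda(F-F_0)}+\|\nabla W\|,\\
s\|Y\|&\le\theta\|X\|+\kappa\sqrt{2\Lambda(F-F_1)}+\|\nabla W\|.
\end{align*}
Multiply the first line by $\sqrt s$ and the second by $\sqrt r$. With $x=\sqrt r\,\|X\|$ and $y=\sqrt s\,\|Y\|$ they become
\begin{align*}
\sigma x&\le\theta y+\kappa\sqrt{2\Lambda s(F-F_0)}+\sqrt s\,\|\nabla W\|,\\
\sigma y&\le\theta x+\kappa\sqrt{2\Lambda r(F-F_1)}+\sqrt r\,\|\nabla W\|.
\end{align*}
Put $Z=\sqrt{x^2+y^2}$, which is finite by Lemma~\ref{lem:reg}. The triangle inequality in $\Real^2$ and Lemma~\ref{lem:sign} give
\begin{equation}\label{eq:Z}
(\sigma-\theta)Z\le\kappa\sqrt{2\Lambda(1-\sigma^2)(u+v)}+\sqrt{r+s}\,\|\nabla W\| .
\end{equation}

By Lemma~\ref{lem:reg}, $\varphi^{a/2}$ and $\psi^{b/2}$ belong to $H^1(\mu)$. The logarithmic Sobolev inequality gives $2\alpha F_0\le a^2\|X\|^2$ and $2\alpha F_1\le b^2\|Y\|^2$. Hence
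\[
2(u+v)\le Z^2/\alpha .
\]
The numbers $r$ and $s$ lie in $[\sigma_*e^{-\ell_0}/2,\,e^{\ell_0}]$. So~\eqref{eq:small} shows that $Z>0$ and that $\sqrt{r+s}\,\|\nabla W\|\le C_*\delta Z$. The constant $C_*$ depends only on $\sigma_*,\ell_0,\alpha,\eta$ and $L$; in particular it does not depend on $\delta$, $\sigma$ or $R$. Dividing~\eqref{eq:Z} by $Z$ we obtain
\[
\sigma-\theta\le\kappa\sqrt{\Lambda(1-\sigma^2)/\alpha}+C_*\delta .
\]
Let $\delta\to0$. Then $\sigma\to\sigma_*$, and comparison with~\eqref{eq:rho} gives $\sigma_*\le\rho(\alpha)$. \qed

\section{Proofs of the results}

\subsection*{The size of $\rho(\omega)$}
In the first two rows of Lemma~\ref{lem:flow} we have $\kappa=1/(\Lambda t)$. Let $0<\omega\le L$, and put $\rho=\rho(\omega)$, $z=\sqrt{1-\rho^2}$ and $z_0=t\sqrt{\Lambda\omega}$. Equation~\eqref{eq:rho} reads $z=z_0(\rho-\theta)$. Since $1-z^2\le\rho\le1$, we get $z\le z_0(1-\theta)$ and $z(1+z_0z)\ge z_0(1-\theta)$. Therefore
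\[
z\ge\frac{z_0(1-\theta)}{1+z_0^2(1-\theta)} .
\]
In the first row $z_0^2\le1/2$ and $1-\theta=2\lambda/(3\Lambda)$, so the denominator is at most $4/3$. In the second row $z_0\le\tau$. This gives, respectively,
\begin{equation}\label{eq:size}
1-\rho(\omega)^2\ge\frac{\lambda^2}{4\Lambda}\,\omega t^2,\qquad
1-\rho(\omega)^2\ge\Big(\frac{1-3\tau^2/7}{1+\tau^2}\Big)^2\omega t^2 .
\end{equation}

\subsection*{Proof of Theorems~\ref{thm:main} and~\ref{thm:gauss}}
The first inequalities in~\eqref{eq:main} and~\eqref{eq:gauss} are trivial if $\alpha=0$. Otherwise they follow from Proposition~\ref{prop:main} and~\eqref{eq:size}, since $\alpha\le L$. The middle inequalities are Lemma~\ref{lem:ent}.

For the last ones, let $h\in C^1_b$ with $\inf h>0$. The difference $\Ent h-\Ent(\cT h)$ is the $\mu$-average over $q$ of the entropy, with respect to $\bbg$, of the function $p\mapsto h(Q(q,p))$. The Bakry--\'Emery inequality for $\bbg$ gives
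\[
(1-\re^2)\Ent h\le\Ent h-\Ent(\cT h)\le\frac1{2\lambda}\,\E\,\frac{|B^\top\nabla h(Q)|^2}{h(Q)}\le\frac{\beta_+^2}{2\lambda}\int\frac{|\nabla h|^2}{h}\,d\mu .
\]
By the definition of $\alpha$, $1-\re^2\le\alpha\beta_+^2/\lambda$. The values of $\beta_+$ give the stated bounds.

The bounds show (i)$\Rightarrow$(ii) and (iv)$\Rightarrow$(i), and (ii)$\Rightarrow$(iii) is immediate. Lemma~\ref{lem:ent} with $a=c'$ gives (iii)$\Rightarrow$(iv), because $a(1-1/b)=c'/b'<1$.

In Theorem~\ref{thm:gauss}(b) we have $\alpha\ge m>0$ and $\kappa=0$. So Proposition~\ref{prop:main} gives $\rh\le\theta=\cos(t\sqrt m)$. \qed

\subsection*{Proof of Theorem~\ref{thm:gap}}
The lower bounds follow from Proposition~\ref{prop:lin} and~\eqref{eq:size}. For $\psi\in C^1_b\cap L^2_0$, the Poincar\'e inequality for $\bbg$ gives
\[
(1-\rho_2^2)\|\psi\|_2^2\le\|\psi\|_2^2-\|\cT\psi\|_2^2\le\frac{\beta_+^2}{\lambda}\|\nabla\psi\|_2^2,
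\]
and so $1-\rho_2^2\le\gamma\beta_+^2/\lambda$.

Finally, $\psi(Q)-\psi(q)=\int_0^t\nabla\psi(q_s)\cdot\nabla V(p_s)\,ds$. By invariance and Lemma~\ref{lem:vel},
\[
\|\cT\psi-\psi\|_2\le t\sqrt\Lambda\,\|\nabla\psi\|_2 .
\]
If $\gamma=0$, this makes $1$ an approximate eigenvalue of $\cT$ on $L^2_0$. \qed

\subsection*{Proof of Corollary~\ref{cor}}
Inequality~\eqref{eq:hyp} holds with the given $\rho$ for $\cT$. By the symmetry of~\eqref{eq:bil} it also holds for $\cTs$.

(1) If $q_0$ has law $h\,d\mu$, then $q_n$ has law $(\cTs)^nh\,d\mu$. Applying~\eqref{eq:hyp} $n$ times gives $\|(\cTs)^nh\|_c\le\|h\|_b$. Hence
\[
D_c(q_n)\le\frac c{c-1}\cdot\frac{b-1}b\,D_b(q_0)=\frac cb\,\rho^{2n}D_b(q_0).
\]

(2) By Lemma~\ref{lem:kernel} and the invariance $\bbf(q_0)\bbg(p)=\bbf(Q)\bbg(P)$, the likelihood of $q_1$ is
\[
\frac{\bbg(p)}{\bbf(Q)\det B}=\frac{\bbg(P)}{\bbf(q_0)\det B}\le\frac{(2\pi)^{-d/2}(2/t)^d}{\bbf(q_0)}\le\frac1{t^d\,\bbf(q_0)} .
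\]
The logarithm of this bound dominates $D_b(q_1)$ for every $b>1$. Now apply (1) to the chain started at $q_1$.

(3) Take $b=1+\rho$, $c=1+1/\rho$ and $M=(1+\rho)/(1-\rho)$. Then $b-1=\rho^2(c-1)$ and $1/b=1/M+1/c$. For $h,\psi\ge0$ this gives $\|h\,\cT\psi\|_b\le\|h\|_M\|\psi\|_b$. Iterating from $\psi=1$, we see that the expectation of $\prod_{i=1}^nh(q_i)$ is at most $\|h\|_M^n$. Take $h=e^{\xi G/M}$ and use Markov's inequality. \qed

\end{document}
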